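# One Layer Controls the Performance of a Pruned Network: Vanishing and Optimal Bounds Through a Probabilistic Latent Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Mozafarinia and Yasaei Sekeh bound the loss gap between a deep network and its pruned version by a function $g$ of the Kullback–Leibler divergence between latent distributions attached to a single layer. Their theorem concerns a linear loss, and for inner layers their $g$ does not vanish at zero.

We prove a one-layer bound with $g(0)=0$ for every real-analytic loss, including cross-entropy, even when all layers are pruned and fine-tuned. It holds with high probability after an arbitrarily small random perturbation of the weight decay. The function $g$ depends on neither the data distribution nor the mask. For standard architectures and training sets of bounded size, it is a power function. Without the perturbation, the statement is false for the logistic, exponential and squared losses. For the linear loss no perturbation is needed, and we determine the best possible bound.

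## 1 Introduction

Pruning lowers the storage and inference cost of a deep neural network (DNN) by setting weights to zero. The usual guarantees compare the dense and sparse networks in every layer that has changed [2, 3, 4]. After fine-tuning, this means all layers.

Mozafarinia and Yasaei Sekeh [1] proposed a more economical explanation. They attach latent distributions $P_{\omega^{(l)}}$ and $P_{\widetilde\omega^{(l)}}$ to layer $l$ of the two networks. The layer has *analogous-in-probability projected patterns* (AP3) if the Kullback–Leibler (KL) divergence between them is at most $\epsilon$. Their main result [1, Theorem 3.5] states that AP3 in one layer, with $0<\epsilon<2$, bounds the performance difference by an increasing function $g(\epsilon)$. It is stated for the correlation loss and for trained weights related by a mask, $\widetilde\omega^*=m\odot\omega^*$.

This leaves open whether a small divergence forces a small performance difference. For an inner layer, $g$ comes from iterating a recursion of the form
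$$\epsilon^{(k+1)}=c_k\sqrt{\epsilon^{(k)}}+c_k',$$
where $c_k'>0$ is built from weight norms [1, Lemma 3.3]. So the bound does not tend to zero with $\epsilon$. For the last layer, [1, Lemma 3.1] states a bound of order $\sqrt\epsilon$, multiplied by a Hessian eigenvalue and the traces of the latent covariances. Its proof, however, uses the divergence of one layer to bound the distance between the full weight vectors.

*Core idea of the analysis:* We regard trained weights as functions of the regularization coefficients. Suppose two trained networks agree in layer $l$ on a set of coefficients of positive measure. We find a change of coefficients that, to first order, rescales layer $l$ in both networks and moves no other weight. Repeated differentiation in such directions shows that the two losses have the same derivatives under this rescaling. Analytic continuation to the point where the layer is switched off then shows that the losses are equal.

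*Structure of the perturbation:* Each weight $\omega_i$ is penalized by $\frac12\lambda_i\omega_i^2+\mu_i\omega_i$. The coefficients are drawn once, from a cube that may be arbitrarily small, and both networks use the same draw. The cube may be centred at ordinary weight decay or at no penalty. The penalty does not involve the data and does not couple different weights.

**Main Contributions:**

1. We prove a one-layer bound that vanishes at zero, for all real-analytic losses, all masks and all approximate local minimizers (Theorem 3.3). It requires neither $\widetilde\omega^*=m\odot\omega^*$ nor $\epsilon<2$.
2. We show that the perturbation cannot be omitted, even for global minimizers (Proposition 3.4).
3. For the loss and mask relation of [1], with weight decay, we obtain the optimal bound for homogeneous layers. It is asymptotically linear in $\epsilon$ and involves no depth, dimension or Hessian (Theorem 3.5). For ReLU networks under the mask relation, we also give an explicit bound for every Lipschitz loss (Theorem 3.6).

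The constants in Theorem 3.3 come from compactness. They depend on the architecture and are not explicit.

**Notations.** A network with $L$ layers and weights $\omega\in\mathbb R^d$ is written $F_\omega$. Layer $l$ corresponds to an index set $E\subset\{1,\dots,d\}$, and $\omega^{(l)}=(\omega_i)_{i\in E}$. The map $T_t$ multiplies $\omega^{(l)}$ by $e^t$ and fixes the other weights. Masks are vectors $m\in\{0,1\}^d$. All norms are Euclidean, so matrices carry the Frobenius norm.

## 2 Problem Formulation

Let $(\mathbf X,Y)\sim\mathcal D$ take values in $\mathcal X\times\mathcal Y$, a product of compact subsets of Euclidean spaces. The output $F_\omega(x)$ may be a vector. We assume that it is jointly continuous, and Lipschitz in $\omega$ on bounded sets, uniformly in $x$.

Unless stated otherwise, the loss $\ell(z,y)$ is real analytic on the whole space. Examples are cross-entropy, the logistic and squared losses, and the correlation loss $-\langle y,z\rangle$ of [1].

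For $\xi=(\lambda,\mu)\in\mathbb R^{2d}$, the risk and the training objective are
$$R(\omega)=\mathbb E\,\ell(F_\omega(\mathbf X),Y),\qquad J_\xi(\omega)=R(\omega)+\sum_{i=1}^d\Big(\frac{\lambda_i}{2}\omega_i^2+\mu_i\omega_i\Big).$$
*Plain weight decay* means $\lambda_i=\lambda_0>0$ and $\mu_i=0$.

Weights range over a closed set $\Theta$ with $T_t\Theta=\Theta$ for all $t$. The default is $\Theta=\mathbb R^d$, but constraints on the other layers are allowed. Put $\Theta_m=\{\omega\in\Theta:m\odot\omega=\omega\}$. The dense network has the mask of all ones.

**Definition 2.1** *Trained weights.* Fix $M,r_0>0$. A vector $\omega\in\Theta_m$ is *$\eta$-trained* for the mask $m$ if $\|\omega\|\le M$ and
$$J_\xi(\omega)\le J_\xi(\omega')+\eta\quad\text{for all }\omega'\in\Theta_m\text{ with }\|\omega'-\omega\|<r_0 .$$

A sparse network is thus compared only with nearby networks that have the same mask. Every global minimizer of norm at most $M$ is $0$-trained.

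**Definition 2.2** *Admissible layer.* Layer $l$ is admissible if $F_\omega=0$ whenever $\omega^{(l)}=0$, and one of the following holds:

- **(H)** $F_{T_t\omega}=e^tF_\omega$ for all $t$ and $\omega$.
- **(A)** $(\omega,x)\mapsto F_\omega(x)$ is real analytic on a neighbourhood of $\mathbb R^d\times\mathcal X$.

**Example - Admissible layers:** The final affine layer of any network satisfies (H). This covers the last layers of AlexNet, VGG16, ResNet50 and ViT, which are the layers examined experimentally in [1].

Every layer of a bias-free feed-forward ReLU network satisfies (H), also with convolutions and pooling. If there are biases, those of layers $l,\dots,L$ are counted as part of layer $l$. Every layer of a bias-free feed-forward tanh or GELU network is admissible by (A).

**Definition 2.3** *AP3* (after [1]). Let $P_{\omega^{(l)}}$ and $P_{\widetilde\omega^{(l)}}$ be any distributions with means $\omega^{(l)}$ and $\widetilde\omega^{(l)}$ and with covariance matrices at most $\sigma^2I$. Layer $l$ has AP3 with parameters $(\epsilon,\sigma)$ if $KL(P_{\omega^{(l)}}\|P_{\widetilde\omega^{(l)}})\le\epsilon$.

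**Definition 2.4** *Performance difference* [1]. $D(F_\omega,F_{\widetilde\omega})=|R(\omega)-R(\widetilde\omega)|$. The penalty is not included.

## 3 Theoretical Analysis

All proofs are in the Appendix.

### 3.1 Performance Difference Bounds

For $\epsilon\ge0$ define
$$\rho(\epsilon)=2\sinh\theta,\qquad\text{where }\theta\ge0\text{ solves }2\theta\tanh\theta=\epsilon .$$
This function is increasing and $\rho(0)=0$. Since $\rho(\epsilon)^2/\epsilon=\sinh(2\theta)/\theta$, we have $\rho(\epsilon)^2\sim2\epsilon$ as $\epsilon\to0$, and $\rho(\epsilon)^2\le5\epsilon$ for $\epsilon\le2$.

The first lemma is the equal-variance case of a theorem of Nishiyama and Sason [10, Theorem 2], applied along one direction.

**Lemma 3.1.** *AP3 with parameters $(\epsilon,\sigma)$ implies $\|\omega^{(l)}-\widetilde\omega^{(l)}\|\le\sigma\rho(\epsilon)$. Conversely, any two vectors at distance $\sigma\rho(\epsilon)$ are the means of two distributions with covariance $\sigma^2I$ and divergence $\epsilon$.*

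The second lemma is the main new step.

**Lemma 3.2 (One-layer rigidity).** *Let layer $l$ be admissible and fix $\mathcal D$. For Lebesgue-almost every $\xi\in\mathbb R^{2d}$ the following holds. If $\omega$ and $\widetilde\omega$ are local minimizers of $J_\xi$ on $\Theta_m$ and $\Theta_{m'}$, for any two masks, and $\omega^{(l)}=\widetilde\omega^{(l)}$, then $R(\omega)=R(\widetilde\omega)$.*

**Proof sketch of Lemma 3.2:** Local optimal values are concave in $\xi$, so they have symmetric Hessians almost everywhere. Symmetry gives
$$\partial\omega_i/\partial\lambda_j=\omega_j\,\partial\omega_i/\partial\mu_j.$$
Comparing this identity for the two networks shows that the weights on which they agree do not respond to penalties on the weights where they differ. Hence one change of $\mu$ rescales layer $l$ in both networks at once. An induction at density points gives equality of all derivatives of the risk under rescaling.

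We call the model *subanalytic* if $\mathcal X$, $\mathcal Y$, and the intersections with every ball of $\Theta$ and of the graph of $F$ are definable in the structure $\mathbb R_{\rm an}$ [17]. For example, take boxes $\mathcal X,\mathcal Y$ and $\Theta=\mathbb R^d$. Then every network composed of finitely many analytic maps and maxima is subanalytic. This includes ReLU, pooling, attention, and normalization with a positive stabilizing constant.

**Theorem 3.3 (Main theorem).** *Let layer $l$ be admissible. Let $\xi$ be uniform on an axis-parallel closed cube $U\subset\mathbb R^{2d}$ of any positive side length, and let $0<p<1$.*

*(a) There is a continuous increasing function $g$ with $g(0)=0$ such that, for every distribution $\mathcal D$, the following holds with probability at least $1-p$. Simultaneously for all masks, all $\epsilon,\eta\ge0$ and $\sigma>0$, and all $\eta$-trained dense weights $\omega^*$ and $\eta$-trained sparse weights $\widetilde\omega^*$ whose layer $l$ has AP3 with parameters $(\epsilon,\sigma)$,*
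$$D(F_{\omega^*},F_{\widetilde\omega^*})\le g\big(\sigma\rho(\epsilon)+\eta\big).$$
*The function $g$ depends only on $F,l,\ell,\mathcal X,\mathcal Y,\Theta,M,r_0,U$ and $p$.*

*(b) If the model is subanalytic and $\mathcal D$ ranges over distributions supported on at most $n$ points, one may take*
$$g(\delta)=\frac{C}{p}\,\delta^{\alpha}.$$
*The constants $C,\alpha>0$ may also depend on $n$, but not on $p$ or $\mathcal D$.*

No closeness is assumed in the other $L-1$ layers, and the two networks may lie in different basins. For $\eta=0$ and $\epsilon\le2$, part (b) gives $D\le(C/p)(5\sigma^2\epsilon)^{\alpha/2}$. Since $\eta$ is arbitrary, the same event covers every iterate of a fine-tuning run that stays in the ball of radius $M$.

### 3.2 When Is AP3 Enough Without a Perturbation?

For the usual convex losses it is not enough.

**Proposition 3.4.** *Let $\ell(z,y)=\varphi(yz)$, where $\varphi$ is convex, continuously differentiable and bounded below, with $\varphi'(0)<0$. Let $F(x)=a\,\mathrm{ReLU}(\langle w,x\rangle)$ with $w\in\mathbb R^2$, trained with any plain weight decay $\lambda_0>0$.*

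*For every $\gamma<\varphi(0)-\inf\varphi$ there are a one-point distribution, a mask removing one weight, and dense and sparse global minimizers that have the same last layer and satisfy $D>\gamma$.*

This also shows that Theorem 3.3 fails for $p=0$. Take $M$ large and centre $U$ at plain weight decay. When $\xi$ is within distance $s$ of the centre, both minimizers are $O(s)$-trained, and this event has positive probability for every $s>0$.

The correlation loss behaves differently.

**Theorem 3.5.** *Let $\ell(z,y)=-\langle y,z\rangle$. Let layer $l$ satisfy (H) and carry plain weight decay $\lambda_0$, with arbitrary coefficients on the other layers. Let $\omega^*$ and $\widetilde\omega^*$ be dense and sparse local minimizers whose layer $l$ has AP3 with parameters $(\epsilon,\sigma)$.*

*(a) Without any relation between the two weight vectors,*
$$D(F_{\omega^*},F_{\widetilde\omega^*})\le\lambda_0\big(\|\omega^{*(l)}\|+\|\widetilde\omega^{*(l)}\|\big)\,\sigma\rho(\epsilon).$$

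*(b) If $\widetilde\omega^{*(l)}=m^{(l)}\odot\omega^{*(l)}$, as in [1], then*
$$D(F_{\omega^*},F_{\widetilde\omega^*})=\lambda_0\|\omega^{*(l)}-\widetilde\omega^{*(l)}\|^2\le\lambda_0\sigma^2\rho(\epsilon)^2 .$$

*For all $\lambda_0,\sigma,\epsilon>0$, each bound is attained by some pair of global minimizers and latent distributions.*

In the range $\epsilon<2$ of [1], part (b) gives $D\le5\lambda_0\sigma^2\epsilon$ at every depth. For Gaussian latent distributions with covariance $\sigma^2I$ it gives the identity
$$D=2\lambda_0\sigma^2\,KL(P_{\omega^{*(l)}}\|P_{\widetilde\omega^{*(l)}}).$$
Some penalty on layer $l$ is needed to make this problem nontrivial: the proof shows that with $\lambda_0=0$ every local minimizer has risk zero.

If the mask relation holds in all layers, an explicit bound is available for other losses too. This hypothesis of [1] is restrictive, since the masked weights must already be trained.

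**Theorem 3.6.** *Consider a bias-free fully connected ReLU network with $\Theta=\mathbb R^d$ and plain weight decay. Let the loss be $\kappa$-Lipschitz in $z$; it need not be analytic. Suppose $\omega^*$ and $\widetilde\omega^*=m\odot\omega^*$ are dense and sparse local minimizers.*

*Then $\|\omega^{*(k)}-\widetilde\omega^{*(k)}\|$ is the same for all layers $k$. If one layer $l$ has AP3 with parameters $(\epsilon,\sigma)$, then*
$$D(F_{\omega^*},F_{\widetilde\omega^*})\le\sqrt{eL}\;\kappa\;\mathbb E\|\mathbf X\|\;\|\omega^{*(l)}\|^{L-1}\,\sigma\rho(\epsilon).$$

Changing the layers one at a time, as in [2, 3], would give the factor $L$ in place of $\sqrt{eL}$.

## 4 Related Work

AP3, the performance difference and the one-layer question come from [1], which is the closest earlier work.

Perturbation bounds control the output through the changes in all layers, measured by matrix norms [2, 3] or by a path metric [4]. Guarantees for particular compression procedures appear in [5, 6, 7]. Maon, Melamed and Shamir [8] bound the divergence between predictions using both the classification head and the representation that feeds it. Unterthiner et al. [9] found experimentally that accuracy can be predicted from weights alone. We know of no earlier proof of a vanishing bound, for cross-entropy or the squared loss, that compares only one layer of two trained networks.

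Several of our tools are known. Lemma 3.1 and its proof follow [10]. The scaling and balance identities behind Theorems 3.5 and 3.6 are standard for homogeneous networks [11, 12]. The comparison with the network of absolute weights in the proof of Theorem 3.6 is the path-metric idea of [4]. Obtaining generic properties of minimizers by perturbing the objective is a classical method; see [13, 14]. What is new in Lemma 3.2 is the comparison of two minimizers and the induction on scaling derivatives.

## 5 Conclusion

One admissible layer controls the performance difference between trained dense and sparse networks. For the correlation loss and a homogeneous layer this holds deterministically, with an optimal explicit bound. For the usual convex losses it can fail at a prescribed weight decay, and an arbitrarily small random perturbation restores it, uniformly over data distributions.

**Going ahead**, the main open problem is to estimate $C$ and $\alpha$ in Theorem 3.3. Until then, that theorem does not provide a numerical certificate. We also do not know whether a power bound holds uniformly in $n$.

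## A Proofs

### A.1 Proof of Lemma 3.1

Let the distance between the means be $\delta=2\sigma\sinh\theta>0$. Let $f$ be the coordinate along the unit vector joining them. Let $\pi,\widetilde\pi$ be the densities with respect to a common measure, and put $\pi_s=(1-s)\pi+s\widetilde\pi$.

The variance of $f$ under $\pi_s$ is at most $\sigma^2+s(1-s)\delta^2$. For $0<s<1$, Cauchy–Schwarz gives
$$\delta^2=\Big(\int(f-\mathbb E_{\pi_s}f)(\pi-\widetilde\pi)\Big)^2\le\big(\sigma^2+s(1-s)\delta^2\big)\int\frac{(\pi-\widetilde\pi)^2}{\pi_s}.$$
Pointwise, $\int_0^1s(\pi-\widetilde\pi)^2\pi_s^{-1}\,ds=\pi\log(\pi/\widetilde\pi)-\pi+\widetilde\pi$. Therefore
$$KL\ge\int_0^1\frac{s\,\delta^2\,ds}{\sigma^2+s(1-s)\delta^2}=2\theta\tanh\theta,$$
which is the claimed bound.

For the converse, take the two points at $\pm\sigma\cosh\theta$ from the midpoint, on the line through the means. Give them probabilities $(1\pm\tanh\theta)/2$ under one distribution and the reversed probabilities under the other. The means are at $\pm\sigma\sinh\theta$, both variances are $\sigma^2$, and the divergence is $2\theta\tanh\theta$. Add independent $N(0,\sigma^2)$ noise in the orthogonal directions. ∎

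### A.2 Proof of Lemma 3.2

**Step 0: scaling derivatives.** Define $\chi_k(\omega)=\frac{d^k}{dt^k}R(T_t\omega)\big|_{t=0}$. We use two properties.

- **(P1)** The function $t\mapsto R(T_t\omega)$ is real analytic on $\mathbb R$ and tends to $\mathbb E\,\ell(0,Y)$ as $t\to-\infty$.
- **(P2)** Each $\chi_k$ is locally Lipschitz, and $\frac d{dt}\chi_k(T_t\omega)\big|_{t=0}=\chi_{k+1}(\omega)$.

To see this, write $\ell(F_{T_t\omega}(x),y)=\Psi(t,u)$ with $\Psi$ real analytic. Here $u=(F_\omega(x),y)$ under (H), and $u=(\omega,x,y)$ under (A). For $\omega$ in a ball, $u$ stays in a compact set and is Lipschitz in $\omega$, uniformly in $(x,y)$.

By compactness, near each real $t$ the functions $\Psi(\cdot,u)$ extend holomorphically to a common disc with a common bound. We may therefore integrate their power series term by term. This gives analyticity and the Lipschitz property. The limit in (P1) follows from admissibility and continuity. The derivative in (P2) follows from $T_sT_t=T_{s+t}$.

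**Step 1: reduction to concave functions.** A local minimizer on $\Theta_m$ minimizes $J_\xi$ on $\Theta_m\cap B$ for some closed ball $B$, with rational centre and radius, that contains it in its interior. There are countably many choices of masks and balls. So we fix masks $m^1,m^2$ and balls $B^1,B^2$ with $\Theta_{m^\nu}\cap B^\nu\neq\emptyset$, and put
$$V_\nu(\xi)=\min_{\omega\in\Theta_{m^\nu}\cap B^\nu}J_\xi(\omega),\qquad\nu=1,2 .$$
For every $\xi$ choose a minimizer $\omega^\nu(\xi)$. Since $J_\xi$ is affine in $\xi$, the function $V_\nu$ is finite and concave. Every minimizer $\omega$ gives the supergradient $\big((\omega_i^2/2)_i,(\omega_i)_i\big)$.

We use Alexandrov's theorem in the following form [15; 16, Theorem 14.25]. A finite concave function $V$ is differentiable at almost every $\xi$, and at almost every $\xi$ there is a symmetric matrix $H$ such that
$$V(\xi+h)=V(\xi)+\langle\nabla V(\xi),h\rangle+\tfrac12h^THh+o(\|h\|^2)\tag{1}$$
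and all supergradients at $\xi+h$ equal $\nabla V(\xi)+Hh+o(\|h\|)$.

Call $\xi$ *regular* if this holds for both $V_1$ and $V_2$. At a regular point the minimizer is unique, since it equals $\nabla_\mu V_\nu(\xi)$. The map $\omega^\nu(\cdot)$ is differentiable there.

Let $G^\nu$ be the $(\mu,\mu)$ block of the matrix $H$ of $V_\nu$. Symmetry of $H$ gives
$$\frac{\partial\omega^\nu_i}{\partial\mu_j}=G^\nu_{ij}=G^\nu_{ji},\qquad\frac{\partial\omega^\nu_i}{\partial\lambda_j}=\frac{\partial}{\partial\mu_i}\frac{(\omega^\nu_j)^2}{2}=\omega^\nu_j\,G^\nu_{ij}.\tag{2}$$

Fix an index set $A\supset E$. Let $S$ be the measurable set of regular $\xi$ such that
$$\omega^\nu(\xi)\in\operatorname{int}B^\nu\ \ (\nu=1,2),\qquad\{i:\omega^1_i(\xi)=\omega^2_i(\xi)\}=A .$$
It suffices to prove $R(\omega^1(\xi))=R(\omega^2(\xi))$ for almost every $\xi\in S$.

By the Lebesgue density theorem, after deleting a null set every point of $S$ is a density point of $S$. Consequently, for every $\xi\in S$ and $\beta\in\mathbb R^{2d}$ there are points
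$$\xi_s\in S\quad\text{with}\quad\xi_s=\xi+s\beta+o(s)\quad(s\downarrow0).\tag{3}$$
Otherwise $S$ would miss a ball of radius proportional to $s$ around $\xi+s\beta$, along a sequence $s\downarrow0$.

**Step 2: decoupling.** Let $\xi\in S$ and $i\in A$. The function $\omega^1_i-\omega^2_i$ vanishes on $S$, so by (3) its derivative at $\xi$ is zero. By (2), for every $j$,
$$G^1_{ij}=G^2_{ij},\qquad(\omega^1_j-\omega^2_j)\,G^1_{ij}=0 .$$
Hence $G^1_{ij}=G^2_{ij}=0$ for $i\in A$ and $j\notin A$. Both matrices are block diagonal with respect to $A$ and its complement, and their $A$ blocks coincide.

**Step 3: a common rescaling direction.** Let $v\in\mathbb R^d$ equal the common layer-$l$ weights on $E$ and zero elsewhere. Then
$$T_t\omega^\nu=\omega^\nu+(e^t-1)v,$$
and this point lies in $\Theta_{m^\nu}\cap B^\nu$ for small $|t|$.

The smooth function $t\mapsto J_\xi(T_t\omega^\nu)$ therefore has a local minimum at $0$. Its first derivative vanishes, which gives
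$$\chi_1(\omega^\nu)=-\sum_{i\in E}(\lambda_iv_i^2+\mu_iv_i).\tag{4}$$
Also $J_\xi(T_t\omega^1)\le V_1(\xi)+Kt^2$ for some $K>0$ and all small $|t|$. So for $b\in\mathbb R^d$,
$$V_1(\lambda,\mu+sb)\le V_1(\xi)+Kt^2+s\langle b,\omega^1\rangle+s(e^t-1)\langle b,v\rangle .$$
Take $t=-s\langle b,v\rangle/(2K)$, let $s\to0$, and compare with (1). This yields
$$b^TG^1b\le-\frac{\langle b,v\rangle^2}{2K}.$$

Thus $v$ is orthogonal to the kernel of the symmetric matrix $G^1$, and the equation $G^1b=v$ has a solution. Since $v$ is supported on $A$, Step 2 lets us take $b$ supported on $A$. For this $b$,
$$G^1b=G^2b=v.\tag{5}$$

**Step 4: induction.** We claim that for every $k\ge1$,
$$\chi_k(\omega^1(\xi))=\chi_k(\omega^2(\xi))\quad\text{for all }\xi\in S .$$
The case $k=1$ is (4). Assume the claim for $k$, and fix $\xi\in S$. Take $b$ from (5), and take $\xi_s$ from (3) with $\beta=(0,b)$. For both $\nu$,
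$$\omega^\nu(\xi_s)=\omega^\nu(\xi)+sv+o(s)=T_s\omega^\nu(\xi)+o(s).$$
By (P2),
$$\chi_k(\omega^\nu(\xi_s))=\chi_k(\omega^\nu(\xi))+s\,\chi_{k+1}(\omega^\nu(\xi))+o(s).$$
Since $\xi_s$ and $\xi$ lie in $S$, the left side and the first term on the right do not depend on $\nu$. Hence neither does $\chi_{k+1}(\omega^\nu(\xi))$. This proves the claim.

For $\xi\in S$, the analytic function $t\mapsto R(T_t\omega^1)-R(T_t\omega^2)$ now has all derivatives of positive order equal to zero at $t=0$. It is therefore constant. By (P1) it tends to $0$ as $t\to-\infty$, so $R(\omega^1)=R(\omega^2)$. ∎

### A.3 Proof of Theorem 3.3

Call a dense and a sparse weight vector a *$\delta$-pair* if both are $\delta$-trained and their $l$-th layers are within distance $\delta$. Any mask is allowed. A $\delta$-pair is also a $\delta'$-pair for $\delta'\ge\delta$. By Lemma 3.1, the weights in the theorem form a $\delta$-pair with $\delta=\sigma\rho(\epsilon)+\eta$.

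For $\tau>0$ put
$$\mathcal B(\mathcal D,\delta,\tau)=\{\xi\in U:\text{some }\delta\text{-pair has }D\ge\tau\}.$$
Fix $\Delta\ge1$ that bounds all risk differences on the ball of radius $M$, for all $\mathcal D$.

**Part (a).** We first prove a closedness property. Suppose $\mathcal D_j\to\mathcal D$ weakly, $\delta_j\to\delta$, and $\xi_j\to\xi$ with $\xi_j\in\mathcal B(\mathcal D_j,\delta_j,\tau)$.

Along a subsequence, the witnessing pairs have the same mask and converge. The risk is jointly continuous in $(\mathcal D,\omega)$. A competitor at distance less than $r_0$ from a limit is eventually at distance less than $r_0$ from the approximating weights. So the limits form a $\delta$-pair, and $\xi\in\mathcal B(\mathcal D,\delta,\tau)$. In particular, each set $\mathcal B$ is closed.

Next, for every $\tau>0$,
$$q(\delta,\tau):=\sup_{\mathcal D}\ \mathbb P\big(\mathcal B(\mathcal D,\delta,\tau)\big)\longrightarrow0\qquad(\delta\downarrow0).\tag{6}$$
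Indeed, take $\delta_j\downarrow0$ and any distributions $\mathcal D_j$. Since $\mathcal X\times\mathcal Y$ is compact, we may pass to a subsequence with $\mathcal D_j\to\mathcal D$ weakly. By the closedness property,
$$\limsup_j\mathcal B(\mathcal D_j,\delta_j,\tau)\subset\mathcal B(\mathcal D,0,\tau).$$
The right side is null by Lemma 3.2, because $0$-trained weights are local minimizers. The reverse Fatou lemma gives (6).

Put $\tau_j=2^{-j}\Delta$. By (6), choose $\delta_1>\delta_2>\cdots\to0$ with $q(\delta_j,\tau_j)\le2^{-j}p$. For each $\mathcal D$, with probability at least $1-p$ the point $\xi$ lies in none of the sets $\mathcal B(\mathcal D,\delta_j,\tau_j)$, $j\ge1$. On this event, every $\delta$-pair with $\delta\le\delta_j$ has $D<\tau_j$.

Let $g$ be continuous and increasing, with $g(0)=0$ and $g(\delta_j)=\tau_{j-1}$. There are three cases for a $\delta$-pair:

- If $\delta_{j+1}<\delta\le\delta_j$, then $D<\tau_j=g(\delta_{j+1})\le g(\delta)$.
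- If $\delta>\delta_1$, then $D\le\Delta\le g(\delta)$.
- If $\delta=0$, then $D<\tau_j$ for all $j$, so $D=0$.

**Part (b).** We use three standard facts about $\mathbb R_{\rm an}$ [17].

1. Sets described by first-order formulas in definable sets are definable.
2. In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.
3. A positive definable function of $\tau\in(0,1]$ is at least $\tau^k$ near $0$, for some integer $k\ge1$.

Identify $U$ affinely with $[0,1]^N$, where $N=2d$. Parametrize $\mathcal D$ by its $n$ support points and their probabilities. Definition 2.1 involves only weights of norm at most $M+r_0$. So by fact 1, the sets $\mathcal B(\mathcal D,\delta,\tau)$ form a definable family.

We claim that there is $C_1\ge1$ such that
$$\mathcal B(\mathcal D,\delta,\tau)\text{ contains no translate of }[0,\tau]^N\ \Longrightarrow\ \mathbb P\big(\mathcal B(\mathcal D,\delta,\tau)\big)\le C_1\tau.\tag{7}$$
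Let $\mathbf e_1,\dots,\mathbf e_N$ be the coordinate vectors. Put
$$Q_0=\mathcal B(\mathcal D,\delta,\tau),\qquad Q_j=\{\xi:\xi+[0,\tau]\mathbf e_j\subset Q_{j-1}\}.$$
By facts 1 and 2, every line parallel to $\mathbf e_j$ meets $Q_{j-1}$ in at most $C_0$ intervals or points, with $C_0\ge1$ independent of all parameters. Passing to $Q_j$ removes length at most $\tau$ from each of them. By Fubini, $Q_{j-1}\setminus Q_j$ has volume at most $C_0\tau$. Under the hypothesis of (7), $Q_N$ is empty. So (7) holds with $C_1=NC_0$.

For $0<\tau\le1$, let $\delta_0(\tau)$ be the infimum of those $\delta\in[0,1]$ for which some $\mathcal B(\mathcal D,\delta,\tau)$ contains a translate of $[0,\tau]^N$. Set $\delta_0(\tau)=1$ if there is no such $\delta$.

This function is definable and nondecreasing. It is positive by (6), since such a translate has volume $\tau^N$. By fact 3 and monotonicity, there are $c\in(0,1)$ and $k\ge1$ with $\delta_0(\tau)>c\tau^k$ on $(0,1]$. Then (7) gives
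$$\mathbb P\big(\mathcal B(\mathcal D,c\tau^k,\tau)\big)\le C_1\tau\qquad\text{for all }\mathcal D\text{ and }0<\tau\le1 .$$

Now put $\tau_j=2^{-j}p/(2C_1)$ for $j\ge0$. With probability at least $1-p$, the point $\xi$ lies in none of the sets $\mathcal B(\mathcal D,c\tau_j^k,\tau_j)$.

On this event, consider a $\delta$-pair with $D>0$, and let $j$ be the smallest index with $\tau_j\le D$. Then $\delta>c\tau_j^k$. If $j\ge1$ we have $D<2\tau_j$, and if $j=0$ we have $D\le\Delta$. Since $\Delta/\tau_0\ge2$, in both cases
$$D\le\frac{\Delta}{\tau_0}\,\tau_j\le\frac{2C_1\Delta}{p}\Big(\frac\delta c\Big)^{1/k}.$$
This is part (b) with $\alpha=1/k$. ∎

### A.4 Proof of Proposition 3.4

Put $\psi(z)=-z\varphi'(z)$ and $z_\infty=\sup\{z:\varphi'(z)<0\}\in(0,\infty]$. The function $\psi$ is continuous and positive on $(0,z_\infty)$, and it tends to zero at both ends. When $z_\infty=\infty$, this follows from the convexity bound $\psi(z)\le2(\varphi(z/2)-\varphi(z))$. Also $\varphi(z)\to\inf\varphi$ as $z\to z_\infty$.

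By the intermediate value theorem there are $0<\widetilde z<z<z_\infty$ with
$$\psi(z)=\psi(\widetilde z),\qquad\varphi(\widetilde z)-\varphi(z)>\gamma .$$
Set $a_0=\sqrt{\psi(z)/\lambda_0}$, $t=z/a_0^2$ and $\widetilde t=\widetilde z/a_0^2$. Use the single data point
$$x=\big(\widetilde t,\ (t^2-\widetilde t^{\,2})^{1/2}\big),\qquad y=1,$$
so that $\|x\|=t$.

Weights with output $u$ pay a penalty of at least $\lambda_0|a|\|w\|\ge\lambda_0u/t$. The convex function $\varphi(u)+\lambda_0u/t$ has zero derivative at $u=z$. Its minimum value is attained by the objective at $a=a_0$, $w=a_0x/t$. These weights are therefore a dense global minimizer, with output $z$.

Now mask $w_2$. The same argument, with $\widetilde t$ in place of $t$, shows that $a=a_0$, $w=(a_0,0)$ is a sparse global minimizer, with output $\widetilde z$. The last layers agree, and $D=\varphi(\widetilde z)-\varphi(z)>\gamma$. ∎

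### A.5 Proof of Theorem 3.5

Under (H), the correlation loss satisfies $R(T_t\omega)=e^tR(\omega)$. At a local minimizer on any $\Theta_m$, differentiating $J_\xi(T_t\omega)$ at $t=0$ gives
$$R(\omega)=-\lambda_0\|\omega^{(l)}\|^2 .$$
Write $r=\|\omega^{*(l)}\|$ and $\widetilde r=\|\widetilde\omega^{*(l)}\|$. Then $D=\lambda_0|r^2-\widetilde r^{\,2}|$.

Part (a) follows from $|r-\widetilde r|\le\|\omega^{*(l)}-\widetilde\omega^{*(l)}\|$ and Lemma 3.1. In part (b), the kept and removed weights have disjoint supports. Hence $r^2-\widetilde r^{\,2}=\|\omega^{*(l)}-\widetilde\omega^{*(l)}\|^2$, and Lemma 3.1 applies again.

For equality, take $F(x)=a\,\mathrm{ReLU}(\langle w,x\rangle)$ with the constraint $\|w\|\le1$ and no penalty on $w\in\mathbb R^2$. Choose $\widetilde r\ge0$ and $r=\widetilde r+\sigma\rho(\epsilon)$. Use one data point with $y=1$, $x_1=\lambda_0\widetilde r$ and $\|x\|=\lambda_0r$, and mask $w_2$.

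The dense and sparse global minimizers have $a=r$ and $a=\widetilde r$. With the latent distributions of Lemma 3.1, equality holds in (a). Taking $\widetilde r=0$ and masking $a$ as well gives equality in (b). ∎

### A.6 Proof of Theorem 3.6

Write $W_k$ and $\widetilde W_k$ for the weight matrices. Multiplying one layer by $e^t$ and another by $e^{-t}$ preserves the output and the mask. Differentiating the penalty at $t=0$ shows that all $W_k$ have a common norm $r$, and all $\widetilde W_k$ have a common norm $\widetilde r$. By the mask relation,
$$\|W_k-\widetilde W_k\|^2=r^2-\widetilde r^{\,2}=:\delta^2\qquad\text{for every }k .$$
This is the first claim. For the second we may assume $\delta>0$.

Absolute values and inequalities between vectors are entrywise. Put $A_k=|\widetilde W_k|$, $B_k=|W_k-\widetilde W_k|$, and
$$\Phi_0(t)=|x|,\qquad\Phi_k(t)=(A_k+tB_k)\,\Phi_{k-1}(t).$$
Let $h_k$ and $\widetilde h_k$ be the outputs of layer $k$ on input $x$. ReLU is $1$-Lipschitz and fixes $0$, so
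$$|\widetilde h_k|\le A_k|\widetilde h_{k-1}|,\qquad|h_k-\widetilde h_k|\le(A_k+B_k)|h_{k-1}-\widetilde h_{k-1}|+B_k|\widetilde h_{k-1}|.$$
By induction, $|\widetilde h_k|\le\Phi_k(0)$ and $|h_k-\widetilde h_k|\le\Phi_k(1)-\Phi_k(0)$.

The polynomial $\Phi_L$ has nonnegative coefficients, so $\Phi_L(1)-\Phi_L(0)\le\Phi_L(t)/t$ for $t\ge1$. Since $A_k$ and $B_k$ have disjoint supports, $\|A_k+tB_k\|^2=\widetilde r^{\,2}+t^2\delta^2$. Hence
$$\|F_{\omega^*}(x)-F_{\widetilde\omega^*}(x)\|\le\frac{(\widetilde r^{\,2}+t^2\delta^2)^{L/2}}{t}\,\|x\|\qquad(t\ge1).$$

If $r\le\sqrt L\,\delta$, take $t=1$. The coefficient of $\|x\|$ is then $r^L\le\sqrt L\,\delta\,r^{L-1}$.

Otherwise take $t=r/(\sqrt L\,\delta)$. The coefficient is then at most
$$(1+1/L)^{L/2}\sqrt L\,\delta\,r^{L-1}\le\sqrt{eL}\,\delta\,r^{L-1}.$$

The theorem follows by applying the Lipschitz bound on the loss, taking expectations, and using $\delta\le\sigma\rho(\epsilon)$ from Lemma 3.1. ∎
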